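# Newton-type complexity for nonsmooth composite functions via second-order gradient sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the Hessians of a nonsmooth convex function, sampled where they exist, can replace knowledge of its structure. The objective is a convex composition of $m$ components, each of which is smooth or is the Euclidean norm of an affine map of arbitrary size. Neither the outer function nor the components are accessible. There may be infinitely many selection functions, and the Hessians may be unbounded. If the smooth components are quadratic, our method finds an $\varepsilon$-minimizer in $\mathbb R^n$ with an expected number of oracle calls that is polynomial in $m$ and $\log(n/\varepsilon)$, regardless of conditioning. If they have Lipschitz second or third derivatives, the bound is multiplied by $\varepsilon^{-2/7}$ or $\varepsilon^{-1/5}$, respectively. These exponents are optimal already for smooth functions.

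## 1 Introduction

In smooth convex optimization, second-order information has two benefits. It gives fast local convergence, and it gives global complexity bounds that do not depend on the dimension and that no first-order method can match. A convex quadratic is minimized with one Hessian, however ill-conditioned it is. A function with Lipschitz Hessian is minimized with $O(\varepsilon^{-2/7})$ oracle calls [1, 2], which is optimal [3]. For general nonsmooth convex functions the second benefit disappears, since the classical lower bounds hold for every local oracle [4, 5]. The usual remedy is to give the algorithm the structure of the objective, as in interior-point methods [6] or higher-order composite methods [7].

Black-box second-order methods for nonsmooth functions have concentrated on the first benefit [8, 9, 10]. Gebken [11] introduced a second-order version of gradient sampling [12], which minimizes the maximum of sampled Taylor expansions over a ball. His analysis requires locally bounded Hessians, and the number of samples per step is bounded by a compactness argument. Gebken and Ulbrich [13] proved local superlinear convergence of the serious steps of a related method. Their oracle returns derivatives of an active *selection function*, and their uniform bound on the number of samples requires finitely many selection functions. Global rates are known for first-order methods on functions with finitely many unknown smooth pieces [14, 15]. They depend polynomially on the number of pieces and on a condition number.

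The goal of this article is to obtain the second benefit in the black-box setting. A typical objective in our class is

$$f(x)=h\big(c_1(x),\dots,c_j(x),\|A_{j+1}x-b_{j+1}\|,\dots,\|A_mx-b_m\|\big),$$

where the $c_i$ are smooth and convex and $h$ is any convex nondecreasing function. Only values, subgradients and Hessians of $f$ itself are available. Suppressing scaling constants, we prove the following bounds on the expected number of oracle calls (Theorems 11 and 12).

| Smooth components | Oracle calls |
|---|---|
| quadratic | $\mathrm{poly}(m,\log(n/\varepsilon))$ |
| Lipschitz second derivative | $\mathrm{poly}(m,\log(n/\varepsilon))\,\varepsilon^{-2/7}$ |
| Lipschitz third derivative | $\mathrm{poly}(m,\log(n/\varepsilon))\,\varepsilon^{-1/5}$ |

No growth or nondegeneracy condition is assumed. The first line covers sums of $m$ norms and exact penalty functions of second-order cone programs with $m$ cones. By comparison, deterministic first-order methods need $\Omega(\min\{n,1/\varepsilon\})$ calls for a single norm [16]. To our knowledge, none of the three bounds was known for this class.

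The difficulty is that the Hessian of $f$ need not be the Hessian of a selection function, as noted in [11, Remark 1] and [13, Section 3]. It may exceed the latter by an arbitrarily large matrix. The outer function causes an error of rank at most $m$, and a norm evaluated near its kink produces misleading curvature of high rank. We therefore use sampled Hessians only to propose a *metric*. A gradient sampling iteration in this metric either makes progress or returns evidence that the metric is wrong. Low-rank errors are repaired by rank-one updates, and high-rank errors by changing the distribution from which we sample.

Our results concern oracle complexity in exact real arithmetic. The work between oracle calls is ordinary linear algebra, but the degree of the polynomial is large (our proof gives $47$). We have not tried to lower it, and we do not propose the method as a practical solver.

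The article is organized as follows. Section 2 collects tools. Section 3 introduces the function class and analyzes its second-order information. Section 4 constructs a method that minimizes $f$ over a ball. Section 5 derives the global rates, and Section 6 discusses open questions.

## 2 Preliminaries

Let $\|\cdot\|$ be the Euclidean norm (or the induced matrix norm), $B_r(x)$ the closed ball, and $B_r:=B_r(0)$. For a symmetric matrix $H$ we write $H[w]:=w^\top Hw$, and $\|w\|_H:=H[w]^{1/2}$ if $H\succ0$.

By Alexandrov's theorem [17, Theorem 13.51], a convex $f:\mathbb R^n\to\mathbb R$ is differentiable at almost every $y$ and has a symmetric Hessian $\nabla^2f(y)\succeq0$ there, in the sense that
$$\nabla f(y')=\nabla f(y)+\nabla^2f(y)(y'-y)+o(\|y'-y\|)$$
as $y'\to y$ through points of differentiability. An *oracle call* at $y$ returns $f(y)$, a subgradient, and $\nabla^2f(y)$ if it exists. We only use Hessians at random points that have a density.

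We need three facts from linear algebra. The first is the existence of barycentric spanners [18].

**Lemma 1.** *Every finite subset of a vector space contains a basis of its span in which all its elements have coordinates in $[-1,1]$.*

*Proof.* Choose a basis whose determinant has maximal absolute value and apply Cramer's rule. ∎

The second is a variant of the elliptical potential argument (see, e.g., [19]).

**Lemma 2.** *Let $Q_1,\dots,Q_k\succeq0$ have norm at most $\Gamma$ and span a space of dimension at most $m$. If $Q_j\not\preceq \mathrm{Id}+\sum_{i<j}Q_i$ for all $j$, then $2^k\le(1+km^2\Gamma^2)^m$.*

*Proof.* Let $E_1,\dots,E_p$ be a basis as in Lemma 1 and let $v_j\in[-1,1]^p$ be the coordinates of $Q_j$. Put $\gamma:=1/(m\Gamma)$ and $V_j:=\gamma^2\mathrm{Id}+\sum_{i\le j}v_iv_i^\top$. If $V_{j-1}^{-1}[v_j]\le1$, then $v_j$ is a combination of $\gamma e_1,\dots,\gamma e_p,v_1,\dots,v_{j-1}$ with coefficients in $[-1,1]$. This gives
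$$Q_j\preceq\gamma\sum_lE_l+\sum_{i<j}Q_i\preceq\mathrm{Id}+\sum_{i<j}Q_i,$$
which is excluded. Hence $\det V_j\ge2\det V_{j-1}$. Finally, $\det V_0=\gamma^{2p}$, and $\det V_k\le(\gamma^2+k)^p$ by the trace bound. ∎

The third concerns the space dilations (cf. [20])

$$M^{-1}\leftarrow M^{-1}+\frac{3ww^\top}{M[w]}\quad\text{(U1)},\qquad\qquad M\leftarrow M+\frac{3aa^\top}{M^{-1}[a]}\quad\text{(U2)}.$$

Its proof follows the potential technique of [21], with the S-divergence [22] as the potential.

**Lemma 3.** *Let $M_0,P\succeq\mathrm{Id}$ with $\operatorname{rank}(M_0-P)\le\rho$, where $\rho\ge1$. Let $\Delta\in(0,2]$ and $2^\ell\ge4/\Delta$. Starting from $M=(M_0^{-1}+\Delta^2\mathrm{Id})^{-1}$, perform a sequence of updates, each of which is*

- *(U1) with $w\ne0$ and $M[w]\ge6P[w]$, or*
- *(U2) with $a\neq0$ and $M^{-1}[a]\ge6(P^{-1}[a]+\Delta^2\|a\|^2)$.*

*Then there are fewer than $3\rho\ell$ updates.*

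*Proof.* Put $\hat P:=(P^{-1}+\Delta^2\mathrm{Id})^{-1}$. With $\mu_i$ denoting the eigenvalues of $M^{-1}\hat P$, let
$$\mathcal D:=\log\det\frac{M+\hat P}{2}-\frac12\log\det (M\hat P)=\sum_i\log\frac{1+\mu_i}{2\sqrt{\mu_i}}\ge0.$$
Initially, $M^{-1}$ and $\hat P^{-1}$ differ by a matrix of rank at most $\rho$, and both lie between $\Delta^2\mathrm{Id}$ and $5\,\mathrm{Id}$. So at most $\rho$ of the $\mu_i$ differ from $1$, and all lie in $[4^{-\ell},4^\ell]$. Thus $\mathcal D\le\rho\ell\log2$.

The update (U2) multiplies $\det M$ by $4$. It multiplies $\det(M+\hat P)$ by at most $1+3\hat P^{-1}[a]/M^{-1}[a]\le3/2$, so it decreases $\mathcal D$ by at least $\log(4/3)$. The same holds for (U1), since $\hat P\preceq P$ and $\mathcal D$ is unchanged when both matrices are inverted. The claim follows from $3\log(4/3)>\log2$. ∎

## 3 Second-order information of composite functions

We first define the function class and compare the Hessians of $f$ with those of its selection functions. We then relate them to the sublevel sets of $f$.

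### 3.1 The function class

**Assumption 1.** There are a compact set $\Lambda\subseteq\mathbb R^m$, an index set $I\subseteq\{1,\dots,m\}$, functions $c_i\in C^2(\mathbb R^n)$ for $i\notin I$, and affine maps $u_i(x)=A_ix-b_i$ into Euclidean spaces for $i\in I$, such that

- (A1.1) $f=\max_{\lambda\in\Lambda}f_\lambda$, where $f_\lambda:=c_\lambda+\sum_{i\in I}\lambda_i\|u_i\|$ and $c_\lambda:=\sum_{i\notin I}\lambda_ic_i$;
- (A1.2) for every $\lambda\in\Lambda$, the function $c_\lambda$ is convex and $\lambda_i\ge0$ for all $i\in I$.

Of these data, the algorithms only know (an upper bound on) $m$. We discard every $i\in I$ for which $u_i\equiv0$ or $\lambda_i$ vanishes on $\Lambda$.

**Example 1.** (a) Let $f=h\circ F$, where each component of $F$ is a convex $C^2$ function or the norm of an affine map. Let $h:\mathbb R^m\to\mathbb R$ be convex, and nondecreasing in each argument whose component is not affine. On any ball, $f$ agrees with a function satisfying Assumption 1 with $m+1$ components. To see this, add the constant component $1$ and take
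$$\Lambda=\{(g,h(v)-g^\top v):v\in V,\ g\in\partial h(v)\},$$
where $V$ is the image of the ball under $F$. This suffices, as our methods only query points in a known ball.

(b) The half-and-half function $\sqrt{x^\top Ax}+x^\top Bx$ with $A,B\succeq0$, a test problem in [11], has $m=2$ in every dimension. A smooth convex loss plus $j$ possibly overlapping group norms has $m=j+1$.

(c) The largest eigenvalue of a matrix-convex $C^2$ map into the symmetric $j\times j$ matrices has $m=j(j+1)/2$.

The Hessians of these functions can be unbounded, and their Taylor expansions can be useless as models. For $f=\|\cdot\|$, the second-order expansion at $y\neq0$ takes the value $\|z\|^2/(2\|y\|)$ at $z\perp y$. The outer maximum, however, only contributes a matrix of low rank.

**Lemma 4.** *Assume that $f$ satisfies Assumption 1. For almost every $y$, all $u_i(y)$ are nonzero, $\nabla^2f(y)$ exists, and there is $\lambda\in\Lambda$ with*
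$$f(y)=f_\lambda(y),\qquad\nabla f(y)=\nabla f_\lambda(y),\qquad\operatorname{rank}\big(\nabla^2f(y)-\nabla^2f_\lambda(y)\big)\le m.$$

*Proof.* Let $F:\mathbb R^n\to\mathbb R^m$ have the components $c_i$ and $\|u_i\|$. It is $C^2$ on the open set $O$ of full measure where no $u_i$ vanishes. Let $\lambda(y)$ be the lexicographically largest maximizer in (A1.1). This is a Borel function, so it is approximately continuous almost everywhere. If $f$ is differentiable at $y'\in O$, then $\nabla f(y')=DF(y')^\top\lambda(y')$, because $f-f_{\lambda(y')}$ is minimal at $y'$.

Let $y\in O$ be a point of approximate continuity at which the Hessian exists. There is a set $E$ of density one at $y$, on which $f$ is differentiable and along which $\lambda(y')\to\lambda:=\lambda(y)$. For $v\in\ker DF(y)$ and $y'\to y$ in $E$,
$$v^\top(\nabla f(y')-\nabla f(y))=\lambda(y')^\top(DF(y')-DF(y))v=v^\top\nabla^2f_\lambda(y)(y'-y)+o(\|y'-y\|).$$
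Every unit vector is a limit of directions $(y'-y)/\|y'-y\|$ with $y'\to y$ in $E$. Hence $\nabla^2f(y)v=\nabla^2f_\lambda(y)v$ on $\ker DF(y)$, which has codimension at most $m$. ∎

We call the points in Lemma 4 *regular*.

### 3.2 Hessians and sublevel sets

We work in the following normalized setting, to which the general case is reduced in Section 4.3.

**Assumption 2.** The function $f$ satisfies Assumption 1, $\delta\in(0,1]$, and

- (A2.1) $f$ is $1$-Lipschitz on $B_{16}$;
- (A2.2) $\nabla^2c_\lambda(y)\preceq2\nabla^2c_\lambda(y')$ for all $y,y'\in B_{16}$ and $\lambda\in\Lambda$;
- (A2.3) $\{f\le f(0)+\delta\}\subseteq B_2$.

Condition (A2.2) is the Hessian stability used for smooth objectives in [23]. We impose it only on the smooth parts $c_\lambda$.

A pair $(x,\tau)$ is *admissible* if $f(x)<\tau\le f(0)+\delta$. For such a pair let
$$\Delta:=\tau-f(x),\qquad C:=\{f\le\tau\},\qquad S:=\{w:x+w\in C,\ x-w\in C\}.$$
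The set $S$ is convex and symmetric, with $B_\Delta\subseteq S\subseteq B_2$. In particular, $\Delta\le2$.

**Definition 1.** For a regular point $y\in B_{15}$, the *cut* $a_y$ and the *scaled Hessian* $H_y$ are
$$a_y:=\frac{\nabla f(y)}{\sigma_y},\qquad H_y:=\frac{\nabla^2f(y)}{\sigma_y},\qquad\text{where }\ \sigma_y:=\tau-f(y)-\nabla f(y)^\top(x-y)\ge\Delta.$$
For a fixed $g\in\partial f(x)$, we also call $a_0:=g/\Delta$ a cut.

By convexity and (A2.1), every cut $a$ satisfies
$$a^\top(x'-x)\le1\ \ \forall x'\in C,\qquad|a^\top w|\le1\ \ \forall w\in S,\qquad\|a\|\le1/\Delta.\tag{1}$$
Moreover, $a_y^\top(y-x)\ge1$ if $y\notin C$.

The following objects are used only in the analysis. Let $\Pi_i$ be the orthogonal projection onto $u_i(x)^\perp$, and put $\bar A_i:=\Pi_iA_i$. Let
$$X_0:=\{w:\nabla c_i(x)^\top w=0\ \ \forall i\notin I,\quad u_i(x)^\top A_iw=0\ \ \forall i\in I\},$$
which has codimension at most $m$. For regular $y$, with $\lambda$ as in Lemma 4, let
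$$Q_y:=\frac1{\sigma_y}\Big(\nabla^2c_\lambda(x)+\sum_{i\in I}\frac{\lambda_i}{\|u_i(y)\|}\bar A_i^\top\bar A_i\Big)\succeq0.$$
Define $\tilde Q_y$ in the same way, with $\nabla^2c_\lambda(y)$ in place of $\nabla^2c_\lambda(x)$. All $Q_y$ lie in one space of matrices of dimension at most $m$.

**Lemma 5.** *Assume that $f$ satisfies Assumption 2. Let $(x,\tau)$ be admissible and let $y=x+z\in B_{15}$ be regular.*

*(a) We have $\frac12Q_y\preceq\tilde Q_y\preceq2Q_y$ and $\operatorname{rank}(H_y-\tilde Q_y)\le3m$.*

*(b) If $w\in S$, $\kappa\ge4$ and $\|\bar A_iw\|\le\kappa\|\bar A_iz\|$ for all $i\in I$, then $Q_y[w]\le\kappa$.*

*(c) If $z\in4RS$ for some $R\ge1$, then $(a_y^\top w)^2\le256R^2Q_y[w]$ for all $w\in X_0$.*

*Proof.* Put $\hat u_i:=u_i(y)/\|u_i(y)\|$. Then $\Pi_i\hat u_i=\bar A_iz/\|u_i(y)\|$.

(a) The inequalities follow from (A2.2). The Hessian of $\|u_i\|$ at $y$ is $A_i^\top(\mathrm{Id}-\hat u_i\hat u_i^\top)A_i/\|u_i(y)\|$, and $\mathrm{Id}-\hat u_i\hat u_i^\top-\Pi_i$ has rank at most two. Now apply Lemma 4.

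(b) The reflection $\mathrm{Id}-2\Pi_i$ fixes $u_i(x)$. Apply it to $u_i(x-w)$ and use the triangle and Cauchy–Schwarz inequalities to get
$$\tfrac12\big(\|u_i(x+w)\|+\|u_i(x-w)\|\big)\ge\|u_i(x)+\bar A_iw\|\ge\hat u_i^\top u_i(x)+\|\Pi_i\hat u_i\|\,\|\bar A_iw\|.$$
By (A2.2),
$$\tfrac12\big(c_\lambda(x+w)+c_\lambda(x-w)\big)\ge c_\lambda(x)+\tfrac14\nabla^2c_\lambda(x)[w].$$
Convexity of $c_\lambda$ gives $\tau-\sigma_y\le c_\lambda(x)+\sum_i\lambda_i\hat u_i^\top u_i(x)$. Since $f_\lambda(x\pm w)\le\tau$, these inequalities combine to
$$\frac14\nabla^2c_\lambda(x)[w]+\sum_{i\in I}\lambda_i\frac{\|\bar A_iz\|\,\|\bar A_iw\|}{\|u_i(y)\|}\le\sigma_y.$$
The left-hand side is at least $\sigma_yQ_y[w]/\kappa$.

(c) Part (b), applied to $z/(4R)$, gives $Q_y[z]\le64R^2$. For $w\in X_0$ we have $\nabla c_\lambda(x)^\top w=0$ and $A_iw=\bar A_iw$. Therefore
$$\sigma_ya_y^\top w=\int_0^1z^\top\nabla^2c_\lambda(x+tz)w\,dt+\sum_{i\in I}\frac{\lambda_i}{\|u_i(y)\|}(\bar A_iz)^\top\bar A_iw.$$
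By (A2.2) and Cauchy–Schwarz, $(a_y^\top w)^2\le4Q_y[z]\,Q_y[w]$. ∎

Part (b) says that sampled curvature is not misleading in a direction $w$ if the sample moved each norm far enough compared with $w$. Part (c) says that, on a subspace of low codimension, the curvature controls the cut.

## 4 Descent method

We first give an abstract method of centers (cf. [24]), whose barrier appears only in the analysis. We then implement its main step by sampling and combine the two. Throughout, let
$$\nu:=4m,\qquad R:=32\nu^2.$$

### 4.1 Abstract algorithm

For an admissible pair, we call $w$ a *long direction* if $x-w\notin C$ and $x+Rw\in C$.

**Algorithm 1** (Abstract method). *Input:* $\delta\in(0,1]$ and $K\ge1$.

1. Set $x=0$ and $\tau=f(0)+\delta$.
2. Find a long direction $w$, or certify that $\tau-\min f\le3K\Delta$.
3. In the first case, set $x\leftarrow x+Rw/(2\nu)$.
4. In the second case, return $x$ if $3K\Delta\le\delta$. Otherwise set $\tau\leftarrow\tau-\Delta/2$.
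5. Go to Step 2.

**Lemma 6.** *Assume that $f$ satisfies Assumption 2 and let $\min f<\tau\le f(0)+\delta$. There is a bounded function $\Omega:C\to[0,\infty)$, positive where $f<\tau$, with the following properties.*

*(a) $\Omega((1-\theta)x+\theta x')\ge(1-\theta)^\nu\,\Omega(x)$ for all $x,x'\in C$ and $\theta\in[0,1]$.*

*(b) If $f(x)<\tau$ and $w$ is a long direction at $x$, then $\Omega(x+Rw/(2\nu))\ge2\Omega(x)$.*

*Proof.* **Part 1:** For $\eta\in\mathbb R^I$ put $\psi_\lambda(x,\eta):=\tau-c_\lambda(x)-\sum_{i\in I}\lambda_i\eta_i$. This expression is linear in $\hat\lambda:=(1,\lambda)$. The set
$$\hat C:=\{(x,\eta):\eta_i\ge\|u_i(x)\|\ \ \forall i\in I,\quad\psi_\lambda(x,\eta)\ge0\ \ \forall\lambda\in\Lambda\}$$
is compact and convex and projects onto $C$. Let $p\le m+1$ be the dimension of the span of the $\hat\lambda$, and fix a determinant on this span. On $\hat C$ define
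$$\omega:=\inf_{\lambda^1,\dots,\lambda^p}\frac{\psi_{\lambda^1}\cdots\psi_{\lambda^p}}{|\det(\hat\lambda^1,\dots,\hat\lambda^p)|}\cdot\prod_{i\in I}\big(\eta_i^2-\|u_i\|^2\big),$$
where the infimum runs over all bases drawn from $\Lambda$. Let $\Omega(x)$ be the supremum of $\omega$ over the points of $\hat C$ above $x$.

Fixing one basis shows that $\Omega$ is bounded. If $f(x)<\tau$, choosing $\eta_i$ slightly above $\|u_i(x)\|$ gives $\Omega(x)>0$, because $\Lambda$ is compact. The functions $\psi_\lambda$ and $(\eta_i^2-\|u_i\|^2)^{1/2}$ are concave and nonnegative on $\hat C$. As $p+2|I|\le\nu$, this proves (a).

**Part 2:** Take any point of $\hat C$ above $x$ with $\omega>0$. Every $\hat\lambda$ belongs to a basis, so all constraints of $\hat C$ are strict there. Take also a point of $\hat C$ above $x+Rw$. Parametrize the line through the two points so that the parameter $t$ lies above $x+tw$, and regard all functions as functions of $t$. Some constraint is violated at $t=-1$.

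Put $\theta:=1/(2\nu)$ and $s:=\theta R=16\nu$, and note that $(1-\theta)^\nu\ge1/2$. It suffices to show $\omega(s)\ge2\omega(0)$.

Suppose first that a constraint $\eta_i\ge\|u_i\|$ is violated. Then the polynomial $\chi:=\eta_i^2-\|u_i\|^2$, of degree at most two, has a root in $(-1,0)$. Thus $\chi(t)=\chi(0)(1+\alpha t)(1+\alpha't)$ with $\alpha>1$, and $\chi(R)\ge0$ gives $\alpha'\ge-1/R$. Hence $\chi(s)\ge s(1-\theta)\chi(0)$. Estimating the other factors as in (a) gives $\omega(s)\ge s\,\omega(0)/2$.

**Part 3:** Suppose instead that $\psi_\lambda(-1)<0$. By (A2.2), there is $q\ge0$ with $q\le-\psi_\lambda''\le2q$ on $[-1,R]$. With $b:=\psi_\lambda'(0)$, we obtain
$$\psi_\lambda(0)-b-q<0\le\psi_\lambda(0)+bR-qR^2/2.$$
So $q(R^2/2-1)<b(R+1)$. This implies $q\le3b/R$ and $\psi_\lambda(0)\le2b$, and consequently
$$\psi_\lambda(s)\ge bs-qs^2\ge bs/2\ge s\,\psi_\lambda(0)/4.$$

Given any basis, write $\hat\lambda/\psi_\lambda(s)=\sum_j\alpha_j\hat\lambda^j/\psi_{\lambda^j}(s)$. Linearity of $\psi_\lambda(s)$ in $\hat\lambda$ gives $\sum_j\alpha_j=1$, so some $\alpha_j\ge1/p$. Replacing $\lambda^j$ by $\lambda$ gives a basis whose quotient in the definition of $\omega(s)$ is at most $p$ times the original one. The quotient of the new basis at $s$ is at least $(s/4)(1-\theta)^p$ times its quotient at $0$. Therefore
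$$\omega(s)\ge\frac s{4p}(1-\theta)^\nu\omega(0)\ge2\omega(0).\qquad∎$$

**Lemma 7.** *Assume that $f$ satisfies Assumption 2 and put $\Delta_0:=\delta/(6K)$. In Algorithm 1, every pair $(x,\tau)$ is admissible and has $\Delta\ge\Delta_0^2/5$. Step 2 is executed at most*
$$\big(1+6K\log(3/\Delta_0)\big)\big(1+\nu\log_2(5/\Delta_0)\big)$$
*times, and the returned point satisfies $f(x)\le\min f+\delta$.*

*Proof.* Each value of $\tau$ starts with $\Delta\ge\Delta_0$. At that moment, for any $x'\in C$, the point $x+\Delta_0(x-x')/4$ lies in $C$. So Lemma 6(a) gives $\Omega(x)\ge(\Delta_0/5)^\nu\Omega(x')$. By Lemma 6(b), Step 3 occurs at most $\nu\log_2(5/\Delta_0)$ times for this $\tau$. By convexity, each occurrence multiplies $\Delta$ by at least $1-1/(2\nu)$. Hence $\Delta\ge\Delta_0^2/5$ throughout.

Initially $\tau-\min f\le3$. Each reduction of $\tau$ multiplies this quantity by at most $1-1/(6K)$ and leaves it at least $\Delta_0$. This bounds the number of reductions. The last claim follows from the stopping test. ∎

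### 4.2 Sampling scheme

We now implement Step 2. Fix an admissible pair and an integer $\ell$ with $2^\ell\ge4mn/\Delta$. Define, in this order,

$$\begin{gathered}
k:=32m\ell,\qquad J:=8m\ell,\qquad\rho:=14m^2k,\qquad T:=3\rho\ell,\\
\kappa:=64mkJT,\qquad\beta:=2048mR^2,\\
K_1:=(90\rho k\kappa\beta)^{1/2},\qquad K_2:=(18(\beta+\rho))^{1/2},\qquad K:=6RK_1K_2,\\
N_1:=\lceil2K^2\log(2^{T+\ell+2}K_2)\rceil,\qquad N_2:=\lceil\log_2(8kTN_1)\rceil.
\end{gathered}\tag{2}$$

All of these are polynomially bounded in $m\ell$. In particular, $T=O((m\ell)^3)$, $K=O((m\ell)^{12})$ and $N_1=O((m\ell)^{27})$.

The scheme maintains a metric $M$, a matrix $M_0$ that accumulates sampled Hessians, and a list $Z$ of vectors that generates the sampling distribution. We call a regular point $y$ *new* if $H_y-4M_0$ has more than $3mk$ positive eigenvalues.

The inner iteration shortens a nonnegative combination of cuts. It is of von Neumann type [25]. Alternating such an iteration with changes of metric is familiar from rescaling methods for conic feasibility [26].

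**Algorithm 2** (Testing a metric). *Input:* $M$, $M_0$, $Z$.

1. Set $v=a_0$. If $\|a_0\|_{M^{-1}}>K_2$, return the *dual witness* $a_0$.
2. If $\|v\|\le1/4$, return a *certificate*.
3. Set $d=-M^{-1}v/\|v\|_{M^{-1}}$. By doubling from $t=\Delta/\|d\|$, find $t$ with $x+td\in C$ and $x+2td\notin C$. Set $w=td/R$.
4. If $x-w\notin C$, return the long direction $w$. Otherwise, if $\|w\|_M>K_1$, return the *primal witness* $w$.
5. Draw $N_2$ independent samples $y=x+3td+\xi$, where $\xi=\sum_{z\in Z}U_zz$ and the $U_z$ are independent and uniform on $[-1,1]$.
6. If some sample has $\|a_y\|_{M^{-1}}\le K_2$, set $v\leftarrow v+\dfrac{\|v\|_{M^{-1}}}{KK_2}\,a_y$ and go to Step 2.
7. If some sample is not new, return its cut $a_y$ as a dual witness. Otherwise return the first sample.

**Algorithm 3** (Sampling scheme).

1. Set $Z=(\Delta e_1/(4n),\dots,\Delta e_n/(4n))$.
2. Perform $J$ *rounds*, each as follows.
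   - (a) Set $M_0=\mathrm{Id}$.
   - (b) Start a *phase* by setting $M=(M_0^{-1}+\Delta^2\mathrm{Id})^{-1}$.
   - (c) Run Algorithm 2. If it yields a long direction or a certificate, return this output.
   - (d) If it yields a primal or dual witness, apply (U1) or (U2), respectively. If this is the $T$-th update of the phase, append $w/(4JT)$ to $Z$ for every primal witness $w$ of the phase, and end the round. Otherwise go to (c).
   - (e) If it yields a sample $y$, *accept* it by setting $M_0\leftarrow M_0+H_y$. If this is the $k$-th accepted sample of the round, end the round. Otherwise go to (b).
3. Go to Step 1.

The vectors $\Delta e_j$ and all primal witnesses lie in $S$, so we always have $\xi\in\frac12S$. Every sample therefore satisfies
$$y-x=3Rw+\xi\in4RS,\qquad\|y\|\le2+12+1=15.\tag{3}$$
Since $\xi$ has a density, all samples are almost surely regular.

**Lemma 8.** *Assume that $f$ satisfies Assumption 2. Each run of Algorithm 2 within Algorithm 3 executes Step 3 at most $N_1$ times. If it returns a certificate, then $\tau-\min f\le3K\Delta$.*

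*Proof.* For every sample,
$$x+2td=\tfrac23y+\tfrac13(x-2\xi)\quad\text{and}\quad x-2\xi\in C.$$
Hence $y\notin C$, so $a_y^\top(3td+\xi)\ge1$. By (1) and $t=R\|w\|_M\le RK_1$, we get $a_y^\top d\ge1/(6RK_1)=K_2/K$. Expanding the square shows that Step 6 multiplies $\|v\|^2_{M^{-1}}$ by at most $1-K^{-2}$.

We have $M\preceq4^T\Delta^{-2}\mathrm{Id}$. So after $j$ iterations, $\|v\|\le2^{T+\ell}K_2e^{-j/(2K^2)}$. This is at most $1/4$ for $j=N_1$.

When a certificate is returned, $v=a_0+\sum_j\alpha_ja_j$ with cuts $a_j$ and coefficients $\alpha_j\ge0$, where
$$\sum_j\alpha_j\le K^{-1}\sum_{j\ge0}(1-K^{-2})^{j/2}\le2K.$$
Let $x^*$ minimize $f$. By (1) and $\|x^*-x\|\le4$,
$$\frac{f(x)-f(x^*)}\Delta\le-a_0^\top(x^*-x)\le4\|v\|+\sum_j\alpha_j\le1+2K.$$
Thus $\tau-\min f\le(2+2K)\Delta\le3K\Delta$. ∎

The certificate uses only convexity, so misleading Hessians cannot cause a wrong answer. To bound the delay they cause, put
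$$\zeta_i:=\max_{z\in Z}\|\bar A_iz\|,\qquad i\in I.$$
These numbers do not change before the end of a round. Call a sample $y$ *good* if
$$\|\bar A_i(y-x)\|\ge\frac{\zeta_i}{8mk}\qquad\forall i\in I,$$
and call a round good if all its accepted samples are good. The next lemma is the main step of the analysis.

**Lemma 9.** *Assume that $f$ satisfies Assumption 2. If a good round ends without Algorithm 3 returning, then it more than doubles some $\zeta_i$.*

*Proof.* Let $y_1,y_2,\dots$ be the accepted samples of the round. At any moment, put $P_0:=\mathrm{Id}+\sum_j\tilde Q_{y_j}$, where the sum runs over the samples accepted so far.

**Part 1:** We show that fewer than $k$ samples are accepted. Suppose that $Q_{y_j}\preceq\mathrm{Id}+\sum_{l<j}Q_{y_l}$ for some $j$. By Lemma 5(a), just before $y_j$ is accepted we have $\tilde Q_{y_j}-4P_0\preceq0$. The matrix $H_{y_j}-4M_0$ differs from this one by a matrix of rank at most $3mj\le3mk$. So $y_j$ is not new, a contradiction.

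Since $y_j$ is good, Lemma 5(b) gives $Q_{y_j}[z]\le8mk$ for all $z\in Z$. Using the initial elements of $Z$, we obtain
$$\|Q_{y_j}\|\le\operatorname{tr}Q_{y_j}\le\Gamma:=128mkn^3/\Delta^2,\qquad m\Gamma\le4k\,2^{3\ell}.$$
If $k$ samples were accepted, Lemma 2 would give $2^k\le(17k^32^{6\ell})^m$. As $\log_2k\le2\ell+3$, this means $32\ell\le14+12\ell$, which is false.

The round therefore ends with a phase of $T$ updates. From now on we consider only this phase, during which $M_0$ and $P_0$ are fixed and $\operatorname{rank}(M_0-P_0)\le3mk$. Suppose that no $\zeta_i$ is more than doubled. We will construct a matrix $P$ that contradicts Lemma 3.

**Part 2:** By this supposition, every primal witness $w$ satisfies
$$\|\bar A_iw\|\le8JT\zeta_i\le\kappa\|\bar A_i(y_j-x)\|\qquad\forall i,j.$$
By Lemma 5(a) and (b),
$$P_0[w]\le4+2k\kappa\le3k\kappa.\tag{4}$$

**Part 3:** Let $Y$ be the set of samples whose cuts are dual witnesses. By Lemma 1, there is $Y'\subseteq Y$ with $|Y'|\le m$ and $Q_y\preceq\sum_{y'\in Y'}Q_{y'}$ for all $y\in Y$. Let $X$ be the intersection of the following subspaces:

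- $X_0$, $a_0^\perp$ and $\ker(M_0-P_0)$;
- for each $y'\in Y'$, the space $\ker(H_{y'}-\tilde Q_{y'})$;
- for each $y'\in Y'$, a subspace of codimension at most $3mk$ on which the form $H_{y'}-4M_0$ is nonpositive. It exists because $y'$ is not new.

Then
$$\operatorname{codim}X\le m+1+3mk+m(3m+3mk)\le11m^2k.$$
For $z\in X$ and $y'\in Y'$,
$$Q_{y'}[z]\le2\tilde Q_{y'}[z]=2H_{y'}[z]\le8M_0[z]=8P_0[z].$$
By (3) and Lemma 5(c), every dual witness $a$ thus satisfies $(a^\top z)^2\le\beta P_0[z]$ on $X$. For $a=a_0$ this is trivial. Extending the restriction of $a$ to $X$ without increasing its norm, we obtain a decomposition
$$a=a'+a'',\qquad P_0^{-1}[a']\le\beta,\qquad a''\in X^\perp.\tag{5}$$

**Part 4:** Apply Lemma 1 to the vectors $a''$, obtaining a basis $(a''_l)_l$ with at most $11m^2k$ elements. Put
$$P:=P_0+\sum_la_l''(a_l'')^\top.$$
Then $P\succeq\mathrm{Id}$ and $\operatorname{rank}(M_0-P)\le\rho$.

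For a dual witness $a$, Cauchy–Schwarz gives $P^{-1}[a'']\le\rho$. By (1) and (5),
$$6\big(P^{-1}[a]+\Delta^2\|a\|^2\big)\le6(2\beta+2\rho+1)\le K_2^2.$$
For a primal witness $w$, (1), (4) and (5) give $|w^\top a''_l|\le1+(3k\kappa\beta)^{1/2}$. Hence
$$6P[w]\le6(3k\kappa+12\rho k\kappa\beta)\le K_1^2.$$
When the witnesses are returned, they satisfy $M^{-1}[a]>K_2^2$ and $M[w]>K_1^2$. So all $T=3\rho\ell$ updates satisfy the hypotheses of Lemma 3, which is impossible. ∎

**Theorem 10.** *Assume that $f$ satisfies Assumption 2, that $(x,\tau)$ is admissible and that $2^\ell\ge4mn/\Delta$. Then Algorithm 3 almost surely returns a long direction or a valid certificate. The expected number of oracle calls is $O((m\ell)^{33})$.*

*Proof.* **Part 1:** We show that, conditionally on its past, each round is good with probability at least $1/2$. Consider one execution of Step 5 of Algorithm 2 and condition on everything before it. For $i$ with $\zeta_i>0$, condition also on all $U_z$ except one whose vector attains $\zeta_i$. This shows that $\|\bar A_i(y-x)\|<\zeta_i/(8mk)$ has probability at most $1/(8mk)$. So a sample fails to be good with probability at most $1/(8k)$.

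Let $q$ be the probability that a sample is new and has $\|a_y\|_{M^{-1}}>K_2$. The first sample is accepted with probability $q^{N_2}$. The probability that it is accepted and is not good is at most
$$\frac{q^{N_2-1}}{8k}\le\frac{q^{N_2}}{4k}+2^{1-N_2},$$
as one sees by distinguishing $q\ge1/2$ from $q<1/2$. A round accepts at most $k$ samples and executes Step 5 at most $kTN_1$ times. Summing over these executions, the expected number of accepted samples that are not good is at most $1/4+1/4$.

**Part 2:** During one pass of $J$ rounds, $\zeta_i$ is nondecreasing. It starts at no less than $\|\bar A_i\|\Delta/(4n^{3/2})$ and never exceeds $\|\bar A_i\|/2$. So it can be more than doubled at most $2\ell$ times. By Lemma 9, a pass that does not return has at most $2m\ell=J/4$ good rounds. By Part 1 and Markov's inequality, this has probability at most $2/3$. The expected number of passes is therefore at most three.

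By Lemma 8, a pass contains at most $JkTN_1$ iterations of Algorithm 2. Each uses $O(\ell+N_2)$ oracle calls, and the bound follows from (2). ∎

### 4.3 Complete algorithm

Inserting Algorithm 3 into Algorithm 1 gives our first main result.

**Theorem 11.** *Assume that $f$ satisfies Assumption 1 and is $G$-Lipschitz on $B_{16r}(x^0)$, and that*
$$\nabla^2c_\lambda(y)\preceq2\nabla^2c_\lambda(y')\qquad\forall y,y'\in B_{16r}(x^0),\ \lambda\in\Lambda.\tag{6}$$
*Let $\varepsilon\in(0,Gr]$. There is a randomized method which, given $m,G,r,x^0,\varepsilon$ and the oracle of $f$, almost surely returns $x\in B_r(x^0)$ with $f(x)\le\min_{B_r(x^0)}f+\varepsilon$. Its expected number of oracle calls is*
$$O\Big(\big(m\log(2mnGr/\varepsilon)\big)^{47}\Big),$$
*with an absolute constant. If all $c_i$ are polynomials of degree at most two, then (6) holds for every $r$.*

*Proof.* Put $\delta:=\varepsilon/(33Gr)$ and
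$$\bar f(x):=\frac1{33}\Big(\frac{f(x^0+rx)}{Gr}+\max\{0,\|x\|^2-1\}\Big).$$
This function satisfies Assumption 1 with $m+1$ components, as well as (A2.1) and (A2.2). Its oracle is obtained from that of $f$, with Hessians almost everywhere. For $2<\|x\|\le16$,
$$33(\bar f(x)-\bar f(0))\ge\|x\|^2-\|x\|-1>1,$$
so (A2.3) follows by convexity. Projecting a point of $B_2$ onto $B_1$ does not increase $\bar f$. It therefore suffices to minimize $\bar f$ up to $\delta$ and project the result.

Use the parameters (2) with $m+1$ in place of $m$. Let $\ell$ be the smallest positive integer with
$$2^\ell\ge720(m+1)nK^2/\delta^2.$$
Since $K$ is polynomially bounded in $m\ell$, we have $\ell=O(\log(2mn/\delta))$. By Lemma 7, Theorem 10 applies to every pair generated by Algorithm 1, and there are $O(Km\ell^2)=O((m\ell)^{14})$ such pairs. ∎

## 5 Global complexity

For nonquadratic components, (6) holds on small balls after regularization. We use Theorem 11 inside Güler's accelerated proximal point method [27]. Combining minimization over balls with acceleration goes back to [23]. Prescribing the proximal parameters in advance and amortizing the inner work is the idea of [2]. We include the proof because our objective is nonsmooth.

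**Theorem 12.** *Let $p\in\{2,3\}$. Assume that $f$ satisfies Assumption 1 and that the $p$-th derivative of every $c_\lambda$ is $L$-Lipschitz. Let $f$ have a minimizer $x^*\in B_D(x^0)$ and be $G$-Lipschitz on $B_{20D}(x^0)$. There is a randomized method which, given these constants, $m$, $x^0$, $\varepsilon>0$ and the oracle of $f$, almost surely returns $x$ with $f(x)\le f(x^*)+\varepsilon$. Its expected number of oracle calls is*
$$O\bigg(\Big(1+\Big(\frac{LD^{p+1}}\varepsilon\Big)^{\frac2{3p+1}}\Big)\big(m\log(2mn\Theta)\big)^{47}\bigg),\qquad\Theta:=1+\frac{GD+LD^{p+1}}\varepsilon.$$

*Proof.* Increasing $L$ if necessary, assume $LD^{p+1}\ge\varepsilon$. Put
$$N:=\Big\lceil\big(25\cdot32^{p-1}LD^{p+1}/\varepsilon\big)^{\frac2{3p+1}}\Big\rceil,\qquad r_j:=Dj^{-3/2},\qquad\mu_j:=L(32r_j)^{p-1},$$
and let $\eta:=\min\{D,\mu_ND^2/G\}/(160N^3)$.

Start with $s_0=0$ and $x_0=v_0=x^0$. For $j=1,\dots,N$, let $\alpha_j>0$ solve $\mu_j\alpha_j^2=s_{j-1}+\alpha_j=:s_j$, and put
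$$y_j:=\frac{s_{j-1}x_{j-1}+\alpha_jv_{j-1}}{s_j},\qquad g_j:=f+\frac{\mu_j}2\|\cdot-y_j\|^2,\qquad\hat x_j:=\arg\min g_j.$$
Compute $x_j$ with $\|x_j-\hat x_j\|\le\eta$ as in Part 2, and set $v_j:=v_{j-1}+\alpha_j\mu_j(x_j-y_j)$. Write $d_j:=\|\hat x_j-y_j\|$.

**Part 1:** We analyze the outer iteration. The increment $\sqrt{s_j}-\sqrt{s_{j-1}}$ lies between $\frac12\mu_j^{-1/2}$ and $\mu_j^{-1/2}$. Since $\mu_j^{-1/2}$ is proportional to $j^{3(p-1)/4}$, summation gives
$$j/5\le\sqrt{s_j\mu_j}=\alpha_j\mu_j\le j.\tag{7}$$

Let $E_j:=s_j(f(x_j)-f(x^*))+\frac12\|v_j-x^*\|^2$. Let $\hat E_j$ be the same quantity with $\hat x_j$ in place of $x_j$, including in the definition of $v_j$. Since $\mu_j(y_j-\hat x_j)\in\partial f(\hat x_j)$,
$$s_jf(\hat x_j)-s_{j-1}f(x_{j-1})-\alpha_jf(x^*)\le-s_j\mu_jd_j^2+\alpha_j\mu_j(y_j-\hat x_j)^\top(v_{j-1}-x^*).$$
Expanding the square in $\hat E_j$ gives $\hat E_j+\frac12s_j\mu_jd_j^2\le E_{j-1}$.

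Suppose that $E_i\le D^2$ for all $i<j$. Then $v_0,\dots,v_{j-1}$ lie in $B_{\sqrt2D}(x^*)$. So do $x_{j-1}$ and $y_j$, because $s_ix_i=s_{i-1}x_{i-1}+\alpha_iv_i$. Firm nonexpansiveness of the proximal map gives $\hat x_j\in B_{\sqrt2D}(x^*)$ and $d_j\le\sqrt2D$. By (7) and the choice of $\eta$,
$$E_j-\hat E_j\le s_NG\eta+\sqrt2DN\eta+\tfrac12N^2\eta^2\le\frac{D^2}{2N}.$$
As $E_0\le D^2/2$, induction yields $E_j+\frac12\sum_{i\le j}s_i\mu_id_i^2\le D^2$ for all $j\le N$. With (7), we conclude that
$$f(x_N)-f(x^*)\le\frac{25\mu_ND^2}{N^2}\le\varepsilon,\qquad\sum_{j=1}^N\frac{d_j^2}{r_j^2}\le\frac N{D^2}\sum_{j=1}^Nj^2d_j^2\le50N.\tag{8}$$

**Part 2:** To compute $x_j$, start from $z_0=y_j$. Let $z_{i+1}$ minimize $g_j$ over $B_{r_j}(z_i)$ up to $\mu_j\eta^2/2$. By strong convexity, $z_{i+1}$ is within $\eta\le r_j/4$ of the exact minimizer $\hat z$ over this ball. If $\|z_{i+1}-z_i\|\le r_j/2$, then $\hat z$ is an interior point. In that case $\hat z=\hat x_j$, and we stop with $x_j:=z_{i+1}$.

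Otherwise $\|\hat z-z_i\|\ge r_j/4$. Either $\hat z=\hat x_j$, or a positive multiple of $z_i-\hat z$ is a subgradient of $g_j$ at $\hat z$. In both cases $(z_i-\hat z)^\top(\hat x_j-\hat z)\le0$. Inductively, $\|z_i-\hat x_j\|\le d_j$ and
$$\|z_{i+1}-\hat x_j\|^2\le\|z_i-\hat x_j\|^2-\frac{r_j^2}{16}+4D\eta\le\|z_i-\hat x_j\|^2-\frac{r_j^2}{32}.$$
Thus at most $1+32d_j^2/r_j^2$ balls are needed for $x_j$. By (8), the total is $O(N)$. All their centers lie in $B_{4D}(x^0)$.

**Part 3:** It remains to check that Theorem 11 applies to these balls. The function $g_j$ satisfies Assumption 1 with $m+1$ components and is $(G+24\mu_1D)$-Lipschitz on $B_{20D}(x^0)$.

Let $\|y-y'\|\le32r_j$. For $p=2$ we have $\nabla^2c_\lambda(y)\preceq\nabla^2c_\lambda(y')+\mu_j\mathrm{Id}$. For $p=3$, convexity and Taylor's theorem give (cf. [28])
$$\nabla^2c_\lambda(y)\preceq\nabla^2c_\lambda(y)+\nabla^2c_\lambda(2y'-y)\preceq2\nabla^2c_\lambda(y')+\mu_j\mathrm{Id}.$$
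In both cases $\nabla^2c_\lambda+\mu_j\mathrm{Id}$ satisfies (6). Finally, $N=O(\Theta)$ and $\mu_ND^2\ge\varepsilon N^{-3}$. So the logarithm in Theorem 11 is $O(\log(2mn\Theta))$ for every ball. ∎

**Remark 1.** (a) Smooth convex functions satisfy Assumption 1 with $m=1$. The exponent $2/(3p+1)$ is that of the lower bounds for such functions, even when derivatives of order $p$ are available. See [3] for deterministic methods and, up to logarithmic factors, [29] for randomized ones. For fixed $m$, nonsmoothness and ignorance of the structure together cost only logarithmic factors.

(b) Some polynomial dependence on $m$ is necessary. By Example 1(a), the class contains every convex function of $m-1$ variables on a ball. These require $\Omega(m\log(1/\varepsilon))$ calls of any local oracle for $m\ge2$ and small $\varepsilon$ [4, 5].

## 6 Conclusion

We showed that, for convex compositions of few smooth functions and Euclidean norms, the Hessians of the objective itself suffice to reach the global complexity of smooth second-order optimization. The loss is a factor polynomial in the number of components and in logarithms. Neither bounded Hessians nor finitely many selection functions are needed. Several questions remain open.

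- The true dependence on $m$ lies between linear and the large polynomial obtained here. Algorithm 3 discards its metric after every step, so a much smaller degree seems possible.
- The nuclear norm of a $j\times N$ matrix depends on only $O(j^2)$ quadratic functions, but it is not covered with $m$ independent of $N$. Does Theorem 11 hold for every convex function that depends on few quadratics?
- Our selection functions span a space of finite dimension. A version that allows approximate spans could cover semi-infinite problems with analytic dependence on the index.
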